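\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\lVert #1\rVert_2}
\newcommand{\fr}[1]{\lVert #1\rVert_F}
\newcommand{\KS}{\mathcal K}
\newcommand{\KP}{\mathcal K^\sharp}
\newcommand{\D}{\mathcal D}
\newcommand{\Ex}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}

\begin{document}
\title{The price of ill-conditioning in Kronecker sum precision models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bigraphical and tensor graphical Lasso fit a Kronecker sum to the precision
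matrix of tensor-valued data. The guarantees of Zhou and Greenewald for these
estimators need a sample size that grows like the fourth power of the condition
number $\kappa$. We ask how much of this dependence is real. Consider $n$ Gaussian
tensors with $p$ entries, longest axis $d$ and unrestricted factors, and let
$\gamma=d^2/(np)$ be the aspect ratio. We show that (a) in the Frobenius norm,
maximum likelihood attains the optimal rate with no dependence on $\kappa$, either
in the error or in the sample size; and (b) in Kullback--Leibler loss per entry, the
minimax risk among estimators that return a Kronecker sum is of order
$\gamma+\log\{1+(\kappa\gamma^2)^{2/3}\}$ when $n\le d/4$. The lower bound holds
from a single sample on, and has a version for known sparse graphs. It is matched up
to a factor $(\log d)^{5/n}$ for $n\ge5$, hence up to a constant once also
$n\ge\log\log d$. Thus ill-conditioning is free up to
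$\kappa\asymp\gamma^{-1/2}$ and rules out consistency at $\kappa\asymp\gamma^{-2}$.
The polynomial price is caused by insisting on a Kronecker sum as output: a mixture
of Kronecker sum models pays only a logarithm. The upper bounds rest on a uniform
lower tail inequality that sets aside $O(d)$ fibers in each mode.
\end{abstract}

\section{Introduction}
Arrays indexed by space, time and experimental condition are usually dependent along
every axis, and few replicates of them are available. Kalaitzis et al.~\cite{KLLZ}
modeled such dependence by a Cartesian product of two graphs, which makes the
precision matrix a Kronecker sum. Greenewald, Zhou and Hero~\cite{GZH} extended the
model to $L$ axes and introduced the TeraLasso, its $\ell_1$-penalized likelihood
estimator. Each factor is shared by all fibers along its axis, so a handful of
tensors can be enough to estimate it.

Zhou and Greenewald~\cite{ZG} sharpened the analysis of the TeraLasso and identified
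the aspect ratio $\gamma$, the worst ratio of the length of an axis to the number of
fibers along it, as the quantity that governs the error. Their Theorem~2.4 carries a
factor $\kappa$, the condition number, and their sample size assumption (A3) requires
at least that $\kappa^4\gamma$ be small. This excludes a basic example. The
discretized Laplacian on a $d\times d\times d$ grid is a Kronecker sum with
$\kappa\asymp d^2$, and the assumption then asks for about $d^7$ replicates.

For Kronecker \emph{products} the issue does not arise. That model is a single orbit
under linear changes of coordinates along the axes, so the Kullback--Leibler risk of
maximum likelihood is the same at every parameter. Kronecker sums have no such
symmetry. The question of this paper is whether ill-conditioning makes them harder to
estimate, and by how much.

\subsection{Contributions}
The answer depends on the loss. In the Frobenius norm the condition number can be
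removed altogether (Theorem~\ref{thm:mle}). In the loss defined by the likelihood
itself it cannot, and we determine its effect (Theorem~\ref{thm:main}). The risk per
entry stays at the parametric level $\gamma$ while $\kappa^2\gamma\lesssim1$, and then
grows like $(\kappa\gamma^2)^{2/3}$. The lower bound covers every estimator with values
in the model, including the TeraLasso with any tuning. A bound of the same form holds
when the graph is sparse and known (Theorem~\ref{thm:lower}). The estimator attaining
the rate needs one eigendecomposition per axis and a convex program in $\sum_kd_k$
variables.

\subsection{Definitions and notation}
Fix $L\ge2$ and dimensions $d_1,\dots,d_L\ge2$. For $n$ replicates put
\[
p=\prod_kd_k,\qquad m_k=p/d_k,\qquad d=\max_kd_k,\qquad
\gamma=\max_k\frac{d_k}{nm_k}=\frac{d^2}{np}.
\]
Let $\KS$ be the space of Kronecker sums
$\bigoplus_kA_k=\sum_kI\otimes\dots\otimes A_k\otimes\dots\otimes I$ with symmetric
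$A_k\in\R^{d_k\times d_k}$, and let $\KP$ be its positive definite part. The
eigenvalues of a Kronecker sum are the sums of eigenvalues of its factors. By moving
multiples of $I$ between factors, we can and do represent each element of $\KP$ with
all $A_k\succ0$.

We write $\op{\cdot}$, $\fr{\cdot}$ and $|\cdot|$ for the operator norm, the Frobenius
norm and the determinant, $\ip{A,B}=\tr(A^TB)$, and $A+\mu=A+\mu I$. The principal
submatrix of $W$ on an index set $S$ is $W_S$. For $w>0$ and $W\succ0$ let
\[
f(w)=w-1-\log w,\qquad \D(W)=\tr f(W)=\tr(W-I)-\log|W|.
\]
Throughout, $c,C,c_0,C_1,\dots$ are positive constants that depend only on $L$.

\subsection{The model and the method}
We observe $n$ independent vectorized tensors with law $N(0,\Sigma_0)$, where
$\Omega_0=\Sigma_0^{-1}=\bigoplus_k\Psi_k\in\KP$. Let $\widehat S$ be their sample
covariance. Let $S^k$ be the mode-$k$ Gram matrix, the average of $yy^T$ over all
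$nm_k$ mode-$k$ fibers $y$. The TeraLasso objective without its penalty is
\[
Q(A)=\ip{\widehat S,A}-\log|A|=\sum_km_k\ip{S^k,A_k}-\log|A|,\qquad A\in\KP .
\]
If $\gamma\le1$, every $S^k$ is almost surely positive definite. Then $Q$ is coercive
and strictly convex on $\KP$, and has a unique minimizer $\widehat\Omega$. The expected
value of $Q(A)-Q(\Omega_0)$ on fresh data is
\[
\Ex(A)=\D(\Sigma_0^{1/2}A\Sigma_0^{1/2})
=2\,\mathrm{KL}\big(N(0,\Sigma_0)\,\|\,N(0,A^{-1})\big).
\]
Let $\Theta(\kappa)=\{\Omega\in\KS:\kappa^{-1}I\preceq\Omega\preceq I\}$. The loss is
scale invariant, so the upper endpoint is a normalization. We study
\[
\M=\inf_{\overline\Omega}\ \sup_{\Omega_0\in\Theta(\kappa)}\ \frac1p\,\E\,\Ex(\overline\Omega),
\]
where the infimum is over all estimators with values in $\KP$.

\textbf{The split estimator.} Let $U_k$ be the matrix of eigenvectors of the mode-$k$
Gram matrix of the first $n_1=\lfloor n/2\rfloor$ tensors, in order of decreasing
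eigenvalue. Put
\begin{equation}\label{eq:cone}
\mathcal C=\Big\{A=\bigoplus_kU_k\diag(\psi_k)U_k^T:\
\psi_{k1}\le\dots\le\psi_{kd_k}\text{ for all }k,\ \ 0\prec A\preceq I\Big\}.
\end{equation}
Define $\widetilde\Omega$ as the minimizer over $\mathcal C$ of $Q$ computed from the
remaining $n_2=\lceil n/2\rceil$ tensors.

\textbf{Organization.} Section~\ref{sec:theory} states the results.
Section~\ref{sec:conc} presents the concentration bounds, which are proved in
Section~\ref{sec:concproof}. Sections~\ref{sec:mle}--\ref{sec:lower} prove the
theorems.

\section{Theory}\label{sec:theory}
\subsection{The main results}
Let $c_0$ be a sufficiently small constant, and define
\[
r(\kappa,\gamma)=\gamma+\log\big(1+(\kappa\gamma^2)^{2/3}\big).
\]

\begin{theorem}[Main result]\label{thm:main}
Suppose $\gamma\le c_0$, $\kappa\ge2$ and $1\le n\le d/4$.
\begin{enumerate}
\item[(a)] $\M\ge c\,r(\kappa,\gamma)$.
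\item[(b)] If $n\ge5$, then $\M\le C(\log d)^{5/n}\,r(\kappa,\gamma)$. This bound is
attained by $\widetilde\Omega$ if $\kappa\le\gamma^{-4}$, and by $\kappa^{-1}I$
otherwise.
\item[(c)] If $\kappa^2\gamma\le c_0$, then $\M\le C\gamma$.
\end{enumerate}
\end{theorem}

Part (a) is a case of the next theorem.

\begin{theorem}[Lower bound on a known graph]\label{thm:lower}
Let $\kappa\ge2$, let $b$ be an even integer with $4n\le b\le\min(d_1,nm_1)$, and put
$\gamma_b=b/(nm_1)$. Let $\Theta_b(\kappa)$ consist of the elements of $\Theta(\kappa)$
for which $\Psi_2,\dots,\Psi_L$ are diagonal and $\Psi_1$ is diagonal outside
$\lfloor d_1/b\rfloor$ fixed disjoint $b\times b$ diagonal blocks. Every estimator with
values in $\KP$ satisfies
\[
\sup_{\Omega_0\in\Theta_b(\kappa)}\frac1p\,\E\,\Ex(\overline\Omega)\ge c\,r(\kappa,\gamma_b).
\]
\end{theorem}

The Frobenius norm behaves differently.

\begin{theorem}[Maximum likelihood]\label{thm:mle}
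Suppose $\gamma\le c_0$. Let $\Omega_0\in\KP$ be arbitrary, $n\ge1$ and $t\ge1$. With
probability at least $1-Ce^{-d}-e^{-t}$,
\[
\fr{\widehat\Omega-\Omega_0}\big/\op{\Omega_0}\le Ct\,d/\sqrt n .
\]
If $n\ge Cd$, then also $\Ex(\widehat\Omega)/p\le Ct^2\gamma$ with the same probability.
\end{theorem}

\textbf{Discussion.} For dense factors, \cite[Theorem~2.4]{ZG} bounds the same
Frobenius error by $C\kappa d\sqrt{\log p/n}$, provided that
$\kappa^4\gamma\,d\log p$ is small. Theorem~\ref{thm:mle} removes $\kappa$ and $\log p$
from the bound and asks only that $\gamma$ be small. The rate $d/\sqrt n$ is optimal
already at $\kappa=2$; see Section~\ref{sec:param}. For sparse, well-conditioned
factors the bound of \cite{ZG} is smaller, since we make no use of sparsity. The last
assertion of Theorem~\ref{thm:mle} shows that the effect of $\kappa$ in
Theorem~\ref{thm:main} belongs to the regime of few replicates.

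\textbf{A single sample.} For $n=1$, parts (a) and (c) of Theorem~\ref{thm:main} place
the end of the parametric regime at $\kappa\asymp\gamma^{-1/2}$.
Theorem~\ref{thm:lower} with $b=4$ shows that, on a known graph of maximum degree
three, no Kronecker sum estimator is uniformly consistent per entry once
$\kappa\ge m_1^2$.

\textbf{Leaving the model.} A standard aggregation bound shows that the polynomial
dependence on $\kappa$ comes from the constraint on the output.

\begin{proposition}\label{prop:mix}
If $\gamma\le1$, there is a data-dependent mixture $\widehat P$ of laws
$N(0,\Omega^{-1})$, $\Omega\in\Theta(\kappa)$, such that
$\E\,\mathrm{KL}(N(0,\Sigma_0)\|\widehat P)\le Cp\gamma\log(3\kappa/\sqrt\gamma)$ for
all $\Omega_0\in\Theta(\kappa)$.
\end{proposition}
\begin{proof}
For a finite family of $N$ laws, average the Bayes predictive distributions after
$0,\dots,n$ observations under the uniform prior. The risk of this average is at most
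the smallest divergence to a member of the family plus $(\log N)/(n+1)$ \cite{YB}. Take
an $\epsilon$-net of $\Theta(\kappa)$ in the operator norm with
$\epsilon=\sqrt\gamma/\kappa$, so that $N\le(3/\epsilon)^{Ld^2}$. Its nearest point
$\Omega$ has $\Ex(\Omega)\le\kappa^2\fr{\Omega-\Omega_0}^2\le p\gamma$.
\end{proof}

\subsection{Cubic tensors and the three regimes}
Let $d_1=\dots=d_L=d$, so that $\gamma=d^{2-L}/n$. Suppose $\gamma\le c_0$ and
$\max(5,\log\log d)\le n\le d/4$. Theorem~\ref{thm:main} gives
\[
\M\asymp
\begin{cases}
\gamma, & 2\le\kappa\le\gamma^{-1/2},\\
(\kappa\gamma^2)^{2/3}, & \gamma^{-1/2}\le\kappa\le\gamma^{-2},\\
\log(2\kappa\gamma^2), & \kappa\ge\gamma^{-2}.
\end{cases}
\]
Consistency is therefore equivalent to $\kappa^{1/2}\gamma\to0$. For square matrices
this reads $n\gg\sqrt\kappa$. For $L=3$ and $\kappa\asymp d^2$, as for the Laplacian in
the introduction, $\M\asymp(nd)^{-1}+n^{-4/3}$, so $\log\log d$ replicates suffice.

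The exponent $2/3$ has a simple source. Suppose $\Psi_1$ has the two eigenvalues $0$
and $\lambda\le1$, with equal multiplicities. Suppose the other factors contribute
$1/\kappa$ on a fraction of about $\gamma$ of the mode-$1$ fibers, and about $1$ on the
rest. The exceptional fibers have variance $\kappa$ along $\ker\Psi_1$, but there are
too few of them to span it. The others locate the kernel to a squared angle
$\gamma/\lambda^2$. Keeping the eigenvalue $\lambda$ then costs
$\kappa\gamma^2/\lambda$ per entry. Shrinking it costs $\lambda^2$, because a
Kronecker sum must use the same first factor on every fiber. The two costs agree at
$\lambda^3=\kappa\gamma^2$.

\subsection{Related work}
The closest results are those of \cite{GZH,ZG}. Other work on Kronecker sums treats
algorithms \cite{YK,LZ} and Laplacian constraints \cite{SM}. Andrew, Westhead and
Cutillo~\cite{AWC} exploit the fact that the factors of $\widehat\Omega$ share
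eigenvectors with the Gram matrices. We know of no earlier lower bound for this model
that grows with $\kappa$, nor of an error bound that holds uniformly over $\KP$ with
few replicates. Guarantees free of the condition number are known for Kronecker
products \cite{FORW,HC}, and for graph recovery in certain Gaussian graphical models
\cite{KKMM}.

Several of our tools have precedents. Estimating eigenvectors and eigenvalues from
different parts of a sample is due to Abadir, Distaso and \v Zike\v s~\cite{ADZ} and
Lam~\cite{Lam}. One-sided bounds for Gram matrices under weak assumptions are
developed in \cite{KM,Ol}. Identity~\eqref{eq:delta} is a weighted form of the excess
risk of principal components studied by Rei\ss{} and Wahl~\cite{RW}. Our lower bound
uses integration by parts on the orthogonal group, which is familiar from the
Schwinger--Dyson equations \cite{CGM} and underlies the equivariant van Trees
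inequality of Wahl~\cite{Wahl}. A gap between estimators inside and outside a model is
known for logistic regression \cite{HKL,FKLMS}.

\section{The concentration bounds}\label{sec:conc}
Choose coordinates in which $\Psi_k=\diag(\lambda_{k1},\dots,\lambda_{kd_k})$, with
$0<\lambda_{k1}\le\dots\le\lambda_{kd_k}$. Stack the $n$ tensors into $x\in\R^{np}$. Its
coordinates are $x_\iota=z_\iota/\sqrt{\omega_\iota}$, where $z$ is standard normal and
$\omega_\iota$ is an eigenvalue of $\Omega_0$. For each $k$ the mode-$k$ fibers are
independent, and we order them so that
\[
x_{kj}\sim N\big(0,(\Psi_k+\mu_{kj})^{-1}\big),\qquad
0<\mu_{k1}\le\mu_{k2}\le\dots\le\mu_{k,nm_k},
\]
with the $n$ replicates of each fiber adjacent. The $\mu_{kj}$ are the eigenvalues of
$\bigoplus_{l\ne k}\Psi_l$, each repeated $n$ times.

Let $K$ be any integer in $[C_1d,2C_1d]$, where $C_1\ge100$ is large. We take $c_0$
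small enough that $K\le nm_k/3$, so that what follows also applies to either part of
the split sample. Let $\B$ be the set of coordinates lying on one of the first $K$
fibers of some mode, and let $\G$ be its complement. Then $|\B|\le LKd\le Cd^2$. Put
\[
R_{kj}=\big(\Psi_k+\mu_{k,\max(j,K)}\big)^{-1}.
\]
Let $\B_{kj}$ be the set of positions $i$ on the $j$th mode-$k$ fiber that belong to
$\B$. For $A=\bigoplus_kA_k\in\KP$ define
\[
W=I_n\otimes\Sigma_0^{1/2}A\Sigma_0^{1/2},\qquad
\ell(A)=\sum_{k,j}\sum_{i\in\B_{kj}}(A_k)_{ii}(R_{kj})_{ii},\qquad
q(A)=\sum_k\sum_{j\le K}x_{kj}^TA_kx_{kj}.
\]
Thus $\ell(A)$ is $\tr W_\B$ with the variances of the first $K$ fibers capped in each
mode. Note that $\D(W)=n\Ex(A)$ and
\[
\Lambda(A):=n\{Q(A)-Q(\Omega_0)\}=z^T(W-I)z-\log|W| .
\]

A \emph{remainder} is a polynomial $\chi$ of degree at most four in $z$, not depending
on $A$, with $\chi\ge|\B|$ and $\E\chi\le Cd^2$. Gaussian hypercontractivity
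\cite[Chapter~5]{Ja} gives $\|\xi\|_{L^s}\le Cs^2\|\xi\|_{L^1}$ for $s\ge1$ and any
polynomial $\xi$ of degree at most four. Hence
\begin{equation}\label{eq:hyper}
\|\chi\|_{L^8}\le Cd^2,\qquad \PP(\chi>Ct^2d^2)\le e^{-t}\quad(t\ge1).
\end{equation}

\begin{lemma}[Uniform lower tail]\label{lem:key}
Suppose $\gamma\le c_0$. There are a remainder $\chi$ and an event $\mathcal A$ of
probability at least $1-Ce^{-d}$ on which, for all $A\in\KP$,
\begin{equation}\label{eq:key}
z^T(W-I)z\ge\tr(W_\G-I)-\tfrac14\D(W_\G)+\tfrac1{16}\ell(A)+\tfrac12q(A)-\chi .
\end{equation}
\end{lemma}

\begin{lemma}[From likelihood to loss]\label{lem:loss}
On $\mathcal A$, if $\vartheta\ge1$ and $\tr W_\B\le\vartheta\{\ell(A)+q(A)\}$, then
\[
n\Ex(A)\le C\vartheta\log(2\vartheta)\{\Lambda(A)_++\chi\}.
\]
\end{lemma}

\begin{lemma}[Moderate condition numbers]\label{lem:mod}
Suppose $\Omega_0\in\Theta(\kappa)$ and $\kappa^2\gamma\le c_0$. There is a remainder
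$\chi$ such that, with probability at least $1-Ce^{-d}$,
$\Lambda(A)\ge\frac12n\Ex(A)-\chi$ for all $A\in\KP$.
\end{lemma}

\textbf{Proof idea.} Without a bound on $\kappa$, a few fibers can dominate a Gram
matrix, which then fails to concentrate. From the first $K$ fibers we therefore ask
only for a lower bound. That bound is worth a constant fraction of $K$ copies of the
$K$th fiber, and this reserve absorbs the fluctuations of all later fibers, on however
many scales they lie.

\section{Proof of Lemmas \ref{lem:key}--\ref{lem:mod}}\label{sec:concproof}
\subsection{Preliminary results}
Fischer's inequality states that $|W|\le\prod_j|W_{S_j}|$ for a partition $(S_j)$ of the
indices. Consequently $\sum_j\D(W_{S_j})\le\D(W)$ for disjoint sets $S_j$. We also use
\begin{equation}\label{eq:elem}
(w-1)^2\le2\max(1,w)f(w),\qquad f(w)\ge w/2-1,\qquad \log w\le w/a+\log a\quad(a>0).
\end{equation}
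For $|y|\le1/2$ we have $\sup_w\{(w-1)y-f(w)\}=-y-\log(1-y)\le y^2$. Applying this in an
eigenbasis of $W$ gives, for symmetric $H$,
\begin{equation}\label{eq:fenchel}
\ip{W-I,H}\le\eta\,\D(W)+\eta^{-1}\fr H^2\qquad\text{if }\op H\le\eta/2 .
\end{equation}
By the Hanson--Wright inequality \cite{RV}, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:hw}
|z^TMz-\tr M|\le C\big(\sqrt t\,\fr M+t\op M\big).
\end{equation}
For $a_j\ge0$, \cite[Lemma~1]{LM} gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:lm}
\sum_ja_jz_j^2\ge\sum_ja_j-2\Big(t\sum_ja_j^2\Big)^{1/2}\ge\frac12\sum_ja_j-2t\max_ja_j .
\end{equation}

\begin{lemma}\label{lem:small}
Let $y_1,\dots,y_N$ be independent centered Gaussian vectors of dimension at most $d$,
with covariances $\succeq R\succ0$. If $N\ge100d$, then
$\sum_jy_jy_j^T\succeq NR/2$ with probability at least $1-e^{-d}$.
\end{lemma}
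\begin{proof}
We may take $R=I$. The matrix with columns $y_j$ has the law of $Z+Y$, where $Z$ is
standard Gaussian and $Y$ is independent of $Z$. Let $\Pi$ project onto an
$(N-d)$-dimensional subspace of $\ker Y$. Then $(Z+Y)(Z+Y)^T\succeq Z\Pi Z^T$, which is
Wishart with $N-d$ degrees of freedom. By \cite[Theorem~II.13]{DS}, its smallest
eigenvalue is at least $(\sqrt{N-d}-\sqrt d-\sqrt{2d})^2\ge N/2$ with probability at
least $1-e^{-d}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
Let $N_k$ be the off-diagonal part of $\sum_{j>K}x_{kj}x_{kj}^T$. We have
$z^TWz=\sum_{k,j}x_{kj}^TA_kx_{kj}$, and a coordinate in $\G$ lies on a fiber with
$j>K$ in every mode. Therefore
\begin{equation}\label{eq:split}
z^T(W-I)z=\tr(W_\G-I)+q(A)+T_1+T_2+T_3-\sum_{\iota\in\B}z_\iota^2,
\end{equation}
where
\[
T_1=\sum_k\sum_{j>K}\sum_{i\in\B_{kj}}(A_k)_{ii}(x_{kj})_i^2,\qquad
T_2=\sum_{\iota\in\G}(W_{\iota\iota}-1)(z_\iota^2-1),\qquad
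T_3=\sum_k\ip{A_k,N_k}.
\]
Write $\ell=\ell(A)$ and $\nu=\sum_k\tr(A_kR_{kK})$. The terms of $\ell$ with $j\le K$
sum to $K\nu$. None of the events below depends on $A$, and each fails with probability
at most $Ce^{-d}$. The constants $C$ in the three steps do not depend on $C_1$.

\emph{Step 1: the coordinates in $\B$.} Lemma~\ref{lem:small} gives $q(A)\ge K\nu/2$.
For each pair $(k,i)$ apply \eqref{eq:lm} with $t=2d$ to the sum over $j$ in $T_1$,
whose weights are at most $(R_{kK})_{ii}$. This gives
$T_1\ge\frac12(\ell-K\nu)-4d\nu$. Since $K\ge32d$,
\[
\tfrac12q(A)+T_1\ge\tfrac12(\ell-K\nu)+\tfrac18K\nu\ge\ell/8 .
\]

\emph{Step 2: the diagonal on $\G$.} The vector $v=(W_{\iota\iota}-1)_{\iota\in\G}$ is a
linear function of the diagonals of the matrices $A_k-\Psi_k$. It therefore lies in a
fixed space of dimension at most $Ld$. In this space, take a $1/2$-net of the unit
sphere of the norm $\sqrt d\|v\|_2+d\|v\|_\infty$, with at most $5^{Ld}$ points. By
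\eqref{eq:hw} and a union bound,
\begin{equation}\label{eq:T2}
|T_2|\le C\big(\sqrt d\,\|v\|_2+d\,\|v\|_\infty\big)\qquad\text{for all }A.
\end{equation}
By \eqref{eq:elem} and Fischer's inequality,
\begin{equation}\label{eq:v}
\|v\|_2^2\le2(1+\|v\|_\infty)\D(W_\G).
\end{equation}
For $\iota\in\G$ we have $0<W_{\iota\iota}\le\nu$, so $\|v\|_\infty\le1+\nu$. As
$\nu\le\ell/K$, for large $C_1$ we obtain
\[
|T_2|\le\tfrac18\D(W_\G)+Cd(1+\nu)\le\tfrac18\D(W_\G)+\ell/32+Cd .
\]

\emph{Step 3: the off-diagonal part.} Fix $k$, and write $R_j=R_{kj}$ and
$r_{ji}=(R_j)_{ii}$. Define
\[
J_{ii'}=\sum_{j\ge1}r_{ji}r_{ji'}\ge Kr_{Ki}r_{Ki'},\qquad
Y_{ii'}=(N_k)_{ii'}/J_{ii'},\qquad F_j=R_j^{1/2}YR_j^{1/2}.
\]
Then $\sum_jR_jYR_j=N_k$, so
\[
\ip{A_k,N_k}=\sum_j\ip{V_j,F_j},\qquad V_j=R_j^{1/2}A_kR_j^{1/2}.
\]
Since $\E(N_k)_{ii'}^2\le J_{ii'}$, the polynomial
$\chi_k=\sum_j\fr{F_j}^2=\sum_{i\ne i'}(N_k)_{ii'}^2/J_{ii'}$ has mean at most $d^2$.

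Next we bound the operator norms. The $R_j$ are diagonal and $R_j\preceq R_K$, so
$\op{F_j}\le\op{F_K}$. For a unit vector $u$ we have
$u^TF_Ku=\sum_{j>K}z_{kj}^TM_jz_{kj}$, where $z_{kj}$ is the standardized fiber, $M_j$
has zero diagonal, and
\[
(M_j)_{ii'}=u_iu_{i'}\,(r_{Ki}r_{Ki'}r_{ji}r_{ji'})^{1/2}/J_{ii'}\qquad(i\ne i').
\]
Hence $\sum_j\fr{M_j}^2\le1/K$ and $\op{M_j}\le\fr{M_j}\le1/K$. By \eqref{eq:hw} and a
$1/4$-net of the sphere, $\op{F_K}\le C\sqrt{d/K}$. Set $\eta=1/(64L)$. For large $C_1$
we then have $\op{F_j}\le\eta/4$ for all $j$.

Now fix $j$, write $V=V_j$ and $F=F_j$, and split the positions on the fiber into
$\beta=\B_{kj}$ and its complement $g$. Let $W_j$ be the principal submatrix of $W$ on
the positions $g$ of this fiber; it is empty if $j\le K$. The matrix $W_j-V_{gg}$ is
diagonal and nonnegative, and $F$ has zero diagonal. Thus
$\ip{V_{gg},F_{gg}}=\ip{W_j-I,F_{gg}}$. Since $V\succeq0$ and $V_{gg}\preceq W_j$,
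\[
-2\ip{V_{g\beta},F_{g\beta}}\le\eta\tr V_{\beta\beta}+\eta^{-1}\ip{W_j,F_{g\beta}F_{g\beta}^T}.
\]
Also $|\ip{V_{\beta\beta},F_{\beta\beta}}|\le\eta\tr V_{\beta\beta}$. The matrix
$H=-F_{gg}+\eta^{-1}F_{g\beta}F_{g\beta}^T$ satisfies $\op H\le\eta/2$ and
$\fr H\le2\fr F$. By \eqref{eq:fenchel},
\begin{align*}
-\ip{V,F}&\le\ip{W_j-I,H}+2\eta\tr V_{\beta\beta}+\eta^{-1}\fr F^2\\
&\le\eta\,\D(W_j)+2\eta\tr V_{\beta\beta}+5\eta^{-1}\fr F^2 .
\end{align*}
Sum over $j$ using Fischer's inequality, and then over $k$:
\[
-T_3\le\tfrac18\D(W_\G)+\ell/32+320L\sum_k\chi_k .
\]

Substituting the three steps into \eqref{eq:split} proves \eqref{eq:key} with
$\chi=|\B|+\sum_{\iota\in\B}z_\iota^2+Cd+320L\sum_k\chi_k$. \qed

\subsection{Proof of Lemma \ref{lem:loss}}
Put $a=\tr W_\B$. By \eqref{eq:key} and the hypothesis,
\begin{equation}\label{eq:lam}
\Lambda(A)\ge\tr(W_\G-I)-\log|W|-\tfrac14\D(W_\G)+\frac a{16\vartheta}-\chi .
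\end{equation}
Fischer's inequality and \eqref{eq:elem} give
$\log|W|\le\log|W_\G|+a/(32\vartheta)+|\B|\log(32\vartheta)$. Hence
\[
\tfrac34\D(W_\G)+\frac a{32\vartheta}\le\Lambda(A)+\chi+|\B|\log(32\vartheta).
\]
Using \eqref{eq:lam} once more,
\[
\D(W)\le\tr(W_\G-I)-\log|W|+a\le\Lambda(A)+\tfrac14\D(W_\G)+a+\chi .
\]
The last two displays prove the lemma. \qed

\subsection{Proof of Lemma \ref{lem:mod}}
Repeat the proof of Lemma~\ref{lem:key} with no fibers set aside. Now $\G$ contains all
coordinates, $R_j=(\Psi_k+\mu_{kj})^{-1}$, and $\Lambda(A)=\D(W)+T_2+T_3$.

Since $R_1/\kappa\preceq R_j\preceq R_1$, we have
$J_{ii'}\ge(nm_k/\kappa^2)r_{1i}r_{1i'}$, where $nm_k/\kappa^2\ge d/c_0$. Step~3
therefore applies with $R_1$ in place of $R_K$ and $nm_k/\kappa^2$ in place of the
factor $K$. It gives $-T_3\le\frac18\D(W)+320L\sum_k\chi_k$.

For $T_2$ we use the inequality $\op B\le\sqrt{(L+1)/\min_km_k}\,\fr B$, valid for
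$B\in\KS$ (\cite{GZH}; see \cite[Lemma~5.2]{ZG}). Applied to the diagonal part of
$A-\Omega_0$, it gives $\|v\|_\infty\le\epsilon\|v\|_2/\sqrt d$ with
$\epsilon=\kappa\sqrt{(L+1)\gamma}$. Then \eqref{eq:v} yields
$\|v\|_2\le\sqrt{2\D(W)}+2\epsilon\D(W)/\sqrt d$. By \eqref{eq:T2},
$|T_2|\le\frac14\D(W)+Cd$ when $c_0$ is small. \qed

\section{Proof of Theorem \ref{thm:mle}}\label{sec:mle}
Write $\widehat\Omega=\bigoplus_k\widehat\Psi_k$ and $\Delta=\widehat\Omega-\Omega_0$.
The likelihood equations are $\ip{\widehat S,B}=\ip{\widehat\Omega^{-1},B}$ for all
$B\in\KS$. They say that $S^k$ is the average of the mode-$k$ diagonal blocks of
$\widehat\Omega^{-1}$. As the other factors are positive definite,
$S^k\preceq\widehat\Psi_k^{-1}$. By Lemma~\ref{lem:small},
$S^k\succeq I/(2\op{\Omega_0})$ for all $k$ with probability at least $1-Le^{-d}$. On
this event,
\begin{equation}\label{eq:apriori}
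\op{\widehat\Omega}\le2L\op{\Omega_0}.
\end{equation}

Take $A=\widehat\Omega$. The likelihood equation with $B=\Delta$ and the inequality
$(W^{-1})_\G\succeq(W_\G)^{-1}$ give
\[
z^T(W-I)z=\tr(I-W^{-1})\le|\B|+\tr\big(I-(W_\G)^{-1}\big).
\]
Let $\mathcal J=\tr(W_\G+(W_\G)^{-1}-2I)$, which is at least $\D(W_\G)$. On
$\mathcal A$, \eqref{eq:key} gives $\frac34\mathcal J\le2\chi$. Writing $B_\G$ for
$(I_n\otimes B)_\G$ and recalling that $\Omega_0$ is diagonal,
\[
\mathcal J=\tr\big\{((\Omega_0)_\G)^{-1}\Delta_\G(\widehat\Omega_\G)^{-1}\Delta_\G\big\}
\ge\frac{\fr{\Delta_\G}^2}{\op{\Omega_0}\op{\widehat\Omega}} .
\]
Together with \eqref{eq:apriori}, this yields
\[
n\fr\Delta^2\le\fr{\Delta_\G}^2+2|\B|\op\Delta^2\le C\op{\Omega_0}^2\,\chi .
\]
The first assertion follows from \eqref{eq:hyper}.

If $n\ge2C_1d$, then $\mu_{kK}=\mu_{k1}$ for all $k$, so $\ell(A)=\tr W_\B$. Since
$\Lambda(\widehat\Omega)\le0$, Lemma~\ref{lem:loss} with $\vartheta=1$ gives
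$n\Ex(\widehat\Omega)\le C\chi$. This is the second assertion, as $d^2/n=p\gamma$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:upper}
For (a), order the modes so that $d_1=d$, and apply Theorem~\ref{thm:lower} with
$b=2\lfloor d/2\rfloor$, for which $\gamma/2\le\gamma_b\le\gamma$.

If $\kappa>\gamma^{-4}$, then $\kappa\gamma^2\ge\sqrt\kappa$, so
$\Ex(\kappa^{-1}I)\le p\log\kappa\le3p\,r(\kappa,\gamma)$. From now on
$\kappa\le\gamma^{-4}$. Since $n\le d$, it follows that
\begin{equation}\label{eq:poly}
\kappa\le d^{4L+4},\qquad \kappa p\,e^{-d/2}\le C\le Cp\gamma .
\end{equation}

For (c), minimize $Q$ over $\Theta(\kappa)$. The minimizer has $\Lambda\le0$, and its
loss is always at most $\kappa p$. Lemma~\ref{lem:mod} and \eqref{eq:poly} bound its
expected loss by $Cp\gamma$.

For (b), we show that $\mathcal C$ contains a good element, and then that the second
part of the sample finds one nearly as good.

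\subsection{The eigenvectors}
In this subsection and the next, the objects of Section~\ref{sec:conc} refer to the
first $n_1$ tensors. Let $\check\Psi_k=U_k\Psi_kU_k^T$. This matrix has the true
eigenvalues and the estimated eigenvectors. Fix $k$ and drop it from the notation. For
an increasing smooth function $\phi$ put
\[
\delta_\phi(\mu)=\tr\big[\{\phi(\check\Psi)-\phi(\Psi)\}(\Psi+\mu)^{-1}\big],
\]
and write $\delta(\mu)$ when $\phi(s)=s$. The matrix $(U_{ia}^2)$ is doubly stochastic,
so $\sum_{i,a}U_{ia}^2\int_{\lambda_i}^{\lambda_a}\phi'(s)(s+\mu)^{-1}ds=0$. Subtracting
this from the definition gives
\begin{equation}\label{eq:delta}
\delta_\phi(\mu)=\sum_{i,a}U_{ia}^2\int_{\min(\lambda_i,\lambda_a)}^{\max(\lambda_i,\lambda_a)}
\frac{|s-\lambda_i|\,\phi'(s)}{(\lambda_i+\mu)(s+\mu)}\,ds\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:pca}
On $\mathcal A$, we have $\sum_{j>K}\delta(\mu_j)\le C\chi$ for every mode.
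\end{lemma}
\begin{proof}
Let $A$ be $\Omega_0$ with its $k$th factor replaced by $\check\Psi$. Among matrices with
the spectrum of $\Psi$, the matrix $\check\Psi$ minimizes the inner product with $S^k$.
Hence $z^T(W-I)z\le0$. With $a=\tr(W_\G-I)$, \eqref{eq:key} gives
\begin{equation}\label{eq:pca}
a+\ell(A)/16\le\tfrac14\D(W_\G)+\chi .
\end{equation}
Let $\overline W$ be block diagonal along the mode-$k$ fibers, with blocks
$R_j^{1/2}(\check\Psi+\mu_{\max(j,K)})R_j^{1/2}$. Then $|\overline W|=1$,
$\overline W_\G=W_\G$ and $\tr\overline W_\B\le\ell(A)+|\B|$. By Fischer's inequality and
\eqref{eq:elem},
\[
\D(W_\G)-a=-\log|W_\G|\le\log|\overline W_\B|\le\ell(A)/32+C|\B| .
\]
Adding this to \eqref{eq:pca} shows that $\D(W_\G)+\ell(A)\le C\chi$, and then
\eqref{eq:pca} gives $a\le C\chi$. Finally,
$\sum_j\delta(\mu_{\max(j,K)})=\tr(\overline W-I)\le a+\ell(A)$.
\end{proof}

\subsection{Shrinking the eigenvalues}
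Lemma~\ref{lem:pca} says nothing about the first $K$ fibers. We control them by
shrinking small eigenvalues quadratically.

\begin{lemma}\label{lem:oracle}
There is $\Omega^\circ\in\mathcal C$, depending on $\Omega_0$ and the first $n_1$
tensors, such that $\Ex(\Omega^\circ)\le Cp\,r(\kappa,\gamma)(1+\chi/d^2)$ on
$\mathcal A$.
\end{lemma}
\begin{proof}
Let $y=\min\{1,(\kappa\gamma^2)^{1/3}\}$ and $\theta=y^3/(\kappa\gamma^2)\le1$. Let
$\epsilon=C_2(\gamma+y^2)$ with $C_2$ large. Both $\epsilon$ and $\log(1/\theta)$ are at
most $Cr(\kappa,\gamma)$. Define $\rho>0$ by
\begin{equation}\label{eq:rho}
\frac1p\sum_\omega\log(1+\rho^2/\omega^2)=\epsilon,
\end{equation}
where the sum is over the eigenvalues of $\Omega_0$. Since $\omega\le1$, we have
$\rho^2\le\epsilon e^\epsilon$. Put
\[
\phi(s)=\frac{s^2}{s+\rho},\qquad
\Omega^\circ=\theta\bigoplus_k\phi(\check\Psi_k)\in\mathcal C,\qquad
\Omega^\flat=\theta\bigoplus_k\phi(\Psi_k).
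\]
These two matrices have the same determinant, so
\begin{equation}\label{eq:bv}
\Ex(\Omega^\circ)=\Ex(\Omega^\flat)+\frac\theta{n_1}\sum_k\sum_j\delta_{k,\phi}(\mu_{kj}).
\end{equation}

\emph{The first term.} By convexity of $\phi$, the eigenvalue of $\Omega^\flat$
corresponding to $\omega$ lies between $\theta L\phi(\omega/L)=\theta\omega/(1+L\rho/\omega)$
and $\omega$. We have $f(\theta w)\le f(w)+\log(1/\theta)$ and
$f(1/(1+t))\le\log(1+t^2)$ for $t\ge0$. Thus \eqref{eq:rho} gives
$\Ex(\Omega^\flat)\le p\{L^2\epsilon+\log(1/\theta)\}$.

\emph{The second term.} Fix $k$ and drop it. Let $w_j=\lambda_1+\mu_j\in[1/\kappa,1]$ be
the smallest eigenvalue of $\Omega_0$ on fiber $j$, and put
\[
\Gamma=\sum_{j>K}\frac\rho{w_j(\rho+w_j)} .
\]
Since $\phi'\le1$, \eqref{eq:delta} gives $\delta_\phi\le\delta$. Since
$\phi'(s)\le2s/(s+\rho)$, for every $j$
\[
\frac{\phi'(s)}{(\lambda_i+\mu_j)(s+\mu_j)}\le\frac2{(\lambda_i+\mu_1)(s+\rho)} .
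\]
On the other hand, $(\lambda_i+\mu_1)/(\lambda_i+\mu_j)\ge w_1/w_j\ge1/(\kappa w_j)$ and
$(s+\rho)/(s+\mu_j)\ge\rho/(\rho+w_j)$. Therefore
\[
\sum_{j>K}\frac1{(\lambda_i+\mu_j)(s+\mu_j)}\ge\frac{\Gamma/\kappa}{(\lambda_i+\mu_1)(s+\rho)} .
\]
Compare the integrands in \eqref{eq:delta}, using the last two displays for $j\le K$.
By Lemma~\ref{lem:pca},
\begin{equation}\label{eq:leak}
\sum_j\delta_\phi(\mu_j)\le\Big(1+\frac{2K\kappa}\Gamma\Big)\sum_{j>K}\delta(\mu_j)
\le C\Big(1+\frac{d\kappa}\Gamma\Big)\chi .
\end{equation}

It remains to bound $\Gamma$ from below. Let $M=\epsilon/\gamma\ge C_2$. By
\eqref{eq:rho},
\[
\sum_j\log(1+\rho^2/w_j^2)\ge n_1m_k\epsilon\ge dM/3 .
\]
If $y<1$, then $\kappa^2\gamma=(y^2/\gamma)^3\le M^3$. If $y=1$, then
$\kappa^2\gamma\le\gamma^{-7}\le M^7$. In both cases $\rho^2\kappa^2\le e^\epsilon M^8$.
The first $K$ terms of the last display therefore sum to at most
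$2C_1d\{\gamma M+\log(1+M^8)\}$, which is at most $dM/6$ for large $C_2$ and small $c_0$.
Since $\log(1+t^2)\le2t^2/(1+t)$, the remaining terms sum to at most $2\rho\Gamma$. As
$\rho\le C\sqrt\epsilon$, we obtain $\Gamma\ge cd\sqrt\epsilon/\gamma$.

By \eqref{eq:leak} and $d^2/n=p\gamma$, the second term of \eqref{eq:bv} is at most
\[
Cp\Big(\gamma+\frac{\theta\kappa\gamma^2}{\sqrt\epsilon}\Big)\frac\chi{d^2}
\le Cp\,(\gamma+y^2)\frac\chi{d^2}. \qedhere
\]
\end{proof}

\subsection{Fitting the eigenvalues}
Condition on the first $n_1$ tensors. The objects of Section~\ref{sec:conc} now refer to
the other $n_2\ge3$ tensors, and we choose $K$ to be a multiple of $n_2$. Let
$\bar q(A)$ be the expectation of $q(A)$ for fixed $A$. Then
$\tr W_\B\le\ell(A)+\bar q(A)$. So Lemma~\ref{lem:loss} applies to all $A\in\mathcal C$
with
\[
\vartheta=\max\Big\{1,\ \sup_{A\in\mathcal C}\bar q(A)/q(A)\Big\}.
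\]

By the ordering in \eqref{eq:cone}, each factor $A_k$ is a nonnegative combination of the
projections $P_{ka}$ onto the last $a$ columns of $U_k$, $1\le a\le d_k$. Put
$q_{ka}=\sum_{j\le K}\|P_{ka}x_{kj}\|_2^2$. Both $q_{ka}$ and $\E q_{ka}$ increase with
$a$, and $K\le\E q_{ka}\le K\kappa d$. For each $k$, keep the smallest $a$ in each dyadic
range of $\E q_{ka}$. By \eqref{eq:poly} this leaves $T\le C\log d$ pairs, and
$\bar q(A)/q(A)\le2\max\E q_{ka}/q_{ka}$, with the maximum taken over these pairs.

Since $K$ is a multiple of $n_2$, the variable $n_2q_{ka}/\E q_{ka}$ is a convex
combination of independent chi-squared variables with $n_2$ degrees of freedom. Its
Laplace transform at $t/2$ is at most $(1+t)^{-n_2/2}$, so
$\PP(\E q_{ka}/q_{ka}>t)\le(e/t)^{n_2/2}$. A union bound gives
\[
\PP\big(\vartheta>2eT^{2/n_2}t\big)\le t^{-3/2}\qquad(t\ge1).
\]
As $\vartheta\log(2\vartheta)\le C\vartheta^{5/4}$ and $\frac54\cdot\frac87<\frac32$, it
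follows that $\|\vartheta\log(2\vartheta)\|_{L^{8/7}}\le CT^{5/n}$.

Next, $\Lambda(\widetilde\Omega)\le\Lambda(\Omega^\circ)$. The right side is a quadratic
polynomial in $z$ with mean $n_2\Ex(\Omega^\circ)$. By \eqref{eq:elem}, its variance is at
most $C\{1+n_2\Ex(\Omega^\circ)\}^2$. By hypercontractivity, its $L^8$ norm is at most
$C\{1+n_2\Ex(\Omega^\circ)\}$. Lemma~\ref{lem:loss}, \eqref{eq:hyper} and H\"older's
inequality now give
\[
\E\big[\Ex(\widetilde\Omega)1_{\mathcal A}\big]\le C(\log d)^{5/n}\{\Ex(\Omega^\circ)+p\gamma\}.
\]
Integrate over the first part of the sample using Lemma~\ref{lem:oracle}. This proves
the bound in (b) on the event that $\mathcal A$ holds for both parts.

The complementary event has probability at most $Ce^{-d}$. We always have
$\widetilde\Omega\preceq I$ and
$-\log|\widetilde\Omega|\le Q(\widetilde\Omega)\le Q(I)=\tr\widehat S$. Hence
$\Ex(\widetilde\Omega)\le\kappa p+\tr\widehat S$, whose $L^2$ norm is at most $C\kappa p$.
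By Cauchy--Schwarz and \eqref{eq:poly}, this event contributes at most $Cp\gamma$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
In this section write $m=m_1$, $h=b/2$ and $\gamma=\gamma_b\le1$. We use priors under
which $\Psi_2,\dots,\Psi_L$ are fixed and diagonal. After a shift, $\Psi_1$ equals
$\lambda(I-P)$ on each block and zero elsewhere. The matrices $P$ are independent
across blocks and uniform among orthogonal projections of rank $h$ in $\R^b$.

The determinant of $\Omega_0$ does not depend on the projections. Hence the posterior of
$P$ has density proportional to $\exp\{\lambda\tr(PG)/2\}$, where $G$ is the
corresponding diagonal block of $nmS^1$.

\subsection{Preliminary results}
\begin{lemma}\label{lem:post}
Let $s_1\ge\dots\ge s_b$ be the eigenvalues of $G$. Let $0\le u\le h/2$ be an integer and
put $\sigma=s_{u+1}-s_b$. The posterior mean $\overline P$ satisfies
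\[
\overline P\succeq\frac{b}{4(b+\lambda\sigma)}\,I .
\]
\end{lemma}
\begin{proof}
Work in an eigenbasis of $G$, with all expectations under the posterior. By symmetry
under sign changes, $\overline P=\diag(\pi_1,\dots,\pi_b)$. Let $\partial$ denote the
derivative along rotations in the plane of the coordinates $a\ne i$, oriented so that
\[
\partial P_{ii}=2P_{ai},\qquad \partial P_{aa}=-2P_{ai},\qquad
\partial P_{ai}=P_{aa}-P_{ii}.
\]
The integral of $\partial(P_{ai}e^{\lambda\tr(PG)/2})$ under the uniform law is zero. So
\[
\pi_i-\pi_a=\lambda(s_i-s_a)\,\E P_{ai}^2\le\lambda\sigma\,\E P_{ai}^2\qquad(i>u).
\]
This also holds for $i=a$. Sum over $i>u$, and use $\sum_{i>u}\pi_i\ge h-u\ge b/4$ and
$\sum_iP_{ai}^2=P_{aa}$. We get $b/4-b\pi_a\le\lambda\sigma\pi_a$.
\end{proof}

Put $\bar\lambda=\min(\lambda,1)$ and suppose $\lambda\ge\sqrt\gamma$. On a block, each
fiber has precision $\lambda(I-P)+\mu$ for some $\mu>0$. Suppose that $\mu\ge1$ for all
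but $u\le h/2$ of the $nm$ fibers, and let $G'$ be the contribution to $G$ of the fibers
with $\mu\ge1$. Then $G-G'$ is positive semidefinite of rank at most $u$, so $\sigma$ is at
most the difference of the extreme eigenvalues of $G'$. The two eigenvalues of
$\E(G'\mid P)$ differ by at most $nm\bar\lambda$. By \eqref{eq:hw} and a net,
$\E\op{G'-\E(G'\mid P)}\le C\sqrt{nmb}\le Cnm\bar\lambda$. Markov's inequality and
Lemma~\ref{lem:post} show that, on an event determined by the data and of probability at
least $1/2$,
\begin{equation}\label{eq:post}
\overline P\succeq\frac{c\gamma}{\lambda\bar\lambda}\,I .
\end{equation}

By Fischer's inequality, $\Ex(\overline\Omega)$ is at least the sum, over the blocks and
the $m$ fibers of one tensor, of the nonnegative terms
\begin{equation}\label{eq:term}
\D\big(\Sigma_j^{1/2}(A+\bar\mu_j)\Sigma_j^{1/2}\big),\qquad
\Sigma_j=\{\lambda(I-P)+\mu_j\}^{-1}.
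\end{equation}
Here $A\succ0$ is the diagonal block of the first factor of $\overline\Omega$, and
$\bar\mu_j>0$ is a sum of diagonal entries of its other factors. The matrix $A$ is the
same for all $j$ because $\overline\Omega$ is a Kronecker sum. There are at least
$d_1/(2b)$ blocks. It is therefore enough to bound the expected sum of \eqref{eq:term}
over $j$, in one block, from below by $cmb\,r(\kappa,\gamma)$.

\subsection{The parametric term}\label{sec:param}
Take $\lambda=\sqrt\gamma$ and $\mu_j=1$ for all $j$, so that the condition number is at
most $2$. Then $\Sigma_j=(I+\lambda P)/(1+\lambda)$. The posterior mean of
\eqref{eq:term} is at least the log-determinant of the posterior mean of $\Sigma_j$ minus
$\log|\Sigma_j|$. By strong concavity, this equals
\[
\sum_a\{\log(1+\lambda\pi_a)-\pi_a\log(1+\lambda)\}
\ge\frac{\lambda^2}8\sum_a\pi_a(1-\pi_a)\ge\frac{\lambda^2h}8\min_a\pi_a .
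\]
By \eqref{eq:post} its expectation is at least $cb\gamma$. So the risk per entry is at
least $c\gamma$.

The sum $\sum_a\pi_a(1-\pi_a)$ is also the posterior mean of $\fr{P-\overline P}^2$. With
$b=2\lfloor d/2\rfloor$, the same prior therefore gives
$\E\fr{\overline\Omega-\Omega_0}^2\ge cd^2/n$, as stated after Theorem~\ref{thm:mle}.

\subsection{The effect of the condition number}
Now take $\lambda=(\kappa\gamma^2)^{1/3}$. If $\lambda^2\le C_3\gamma$, the parametric
term already proves the theorem. Otherwise $\kappa^2\gamma\ge C_3^3$. For large $C_3$ we
then have $\lambda\ge\sqrt\gamma$ and, since $\lambda\le\kappa^{1/3}$,
\[
\tau:=(\lambda+L)/\kappa\le1 .
\]

We have $1\le b/(4n)=m\gamma/4\le m/4$. Choose integers $1\le r_k\le d_k$, $k\ge2$, whose
product $r$ lies in $[m\gamma/8,m\gamma/4]$. To do so, take $r_k=d_k$ as long as the
product stays at most $m\gamma/4$, then take the largest admissible integer, and then take
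ones. For $k\ge2$ let $\Psi_k$ be diagonal with $r_k$ zeros and $d_k-r_k$ ones, and add
$\tau I$ to the Kronecker sum. The condition number is at most
$(\lambda+L)/\tau=\kappa$, so a fixed multiple of $\Omega_0$ lies in $\Theta_b(\kappa)$.
In each tensor, $r$ fibers have $\mu_j=\tau$, and the other $m-r\ge m/2$ have
$\mu_j\in[1,L]$. Thus \eqref{eq:post} holds with $u=nr\le h/2$.

On the event \eqref{eq:post} we distinguish two cases, for a small constant $c_1$.

\emph{Case 1: $\tr A\ge c_1b\bar\lambda$.} On a fiber with $\mu_j=\tau$ we have
$\Sigma_j\succeq P/\tau$. By \eqref{eq:elem}, the term \eqref{eq:term} is at least
$\tr(AP)/(2\tau)-b$. By \eqref{eq:post}, the posterior mean of the sum over these fibers
is at least
\[
rb\Big(\frac{c\gamma}{\tau\lambda}-1\Big)
\ge mb\Big(\frac{c\lambda^2}{\lambda+L}-\gamma\Big)
\ge mb\{c\log(1+\lambda^2)-\gamma\}.
\]

\emph{Case 2: $\tr A<c_1b\bar\lambda$.} Take a fiber with $\mu_j\in[1,L]$. Let $w_1$ and
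$w_2$ be the normalized traces of the matrix in \eqref{eq:term} on the ranges of $P$ and
$I-P$. By Fischer's and Jensen's inequalities, \eqref{eq:term} is at least
$h\{f(w_1)+f(w_2)\}$. Moreover,
\[
w_1\ge\frac{\bar\mu_j}{\mu_j},\qquad
w_2\le\frac{2c_1\bar\lambda+\bar\mu_j}{\lambda+\mu_j}.
\]
Let $\zeta=(1+\lambda/\mu_j)^{1/3}$. For small $c_1$ we have
$2c_1\bar\lambda\le\zeta^2-\zeta$. If $w_1\le\zeta$, it follows that
$w_2\le(2c_1\bar\lambda+\zeta)/\zeta^3\le1/\zeta$. So in any case \eqref{eq:term} is at
least $h\min\{f(\zeta),f(1/\zeta)\}\ge cb\log(1+\lambda^2)$. The sum over these fibers is
at least $cmb\log(1+\lambda^2)$.

Hence the worst-case risk per entry is at least $c\log(1+\lambda^2)-C\gamma$. It is also
at least $c\gamma$ by Section~\ref{sec:param}. A convex combination of the two bounds
proves the theorem. \qed

\section{Conclusion}
The condition number of a Kronecker sum has no effect on its estimation in the Frobenius
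norm. In Kullback--Leibler loss and with few replicates, it has no effect up to
$\gamma^{-1/2}$. Between $\gamma^{-1/2}$ and $\gamma^{-2}$ it costs
$(\kappa\gamma^2)^{2/3}$ per entry for estimators that stay in the model.

Our proofs use normality, and the constants depend on $L$. For $n\le4$ and
$\kappa^2\gamma>c_0$ we have not matched the lower bound. For $5\le n\ll\log\log d$ the two
bounds differ by the factor $(\log d)^{5/n}$. We also leave open whether
Theorem~\ref{thm:lower} is sharp for sparse factors.

\end{document}
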